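\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\RBM}{\mathrm{RBM}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Tan}{\mathrm{Tan}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}

\title{Parameter Counting Almost Always Gives the Exact Size\\
of a Universal Restricted Boltzmann Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
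A restricted Boltzmann machine (RBM) with $n$ visible units is \emph{universal} if it can approximate every distribution on $\bits^n$. Counting parameters shows that this requires at least $m_0(n)=\lceil 2^n/(n+1)\rceil-1$ hidden units. The best published upper bound exceeds $m_0(n)$ by a factor of order $\log n$, and determining the minimum has been an open problem. We prove that for all large $n$ the minimum is either $m_0(n)$ or $m_0(n)+1$. It is \emph{exactly} $m_0(n)$ for a set of $n$ of density one, which includes all large $n$ with $n+1$ prime.

These statements follow from a sharper one: as soon as an RBM has $2^n+O(\log^3 n)$ parameters, it represents every strictly positive distribution exactly, with finite weights. We obtain the same threshold for the width of a one-hidden-layer ReLU network with a skip connection that computes all real functions on the hypercube.

The proof constructs a collection of ReLUs whose sum is affine on the hypercube, while all but $O(\log^3 n)$ of their partial derivatives with respect to the weights are linearly independent.
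\end{abstract}

\section{Introduction}\label{sec:intro}

We study the number of hidden units that a restricted Boltzmann machine needs in order to express all distributions on the Boolean hypercube. We first recall the model and the history of the question, and then state our results.

\subsection{Background}

Restricted Boltzmann machines~\cite{Smo86,FH91} are among the basic latent variable models of machine learning, and are the building block of deep belief networks~\cite{HOT06}. An RBM is an Ising model on a complete bipartite graph, one side of which is hidden. Summing out the hidden side gives the following description.

\begin{definition}\label{def:rbm}
The model $\RBM_{n,m}$ consists of the distributions on $\bits^n$ that are proportional to $e^{F}$, where
\begin{equation}\label{eq:energy}
F(x)=A_0(x)+\sum_{j=1}^m \ln\big(1+e^{A_j(x)}\big)
\end{equation}
for affine functions $A_0,\dots,A_m$. It is \emph{universal} if its closure contains all distributions on $\bits^n$. We write $m(n)$ for the least $m$ such that $\RBM_{n,m}$ is universal.
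\end{definition}

Freund and Haussler~\cite{FH91} showed that $m(n)$ is finite. This leads to the following question, which is discussed as an open problem in~\cite{MA11} and in the survey~\cite{Mon18}.

\medskip
\noindent{\bf Minimal Universal RBM Problem:} What is $m(n)$?
\medskip

The function \eqref{eq:energy} has $(m+1)(n+1)$ parameters and must fit $2^n$ values. This gives the well-known lower bound
\[
m(n)\ \ge\ m_0(n):=\left\lceil \frac{2^n}{n+1}\right\rceil-1 .
\]
The best published upper bound, due to Mont\'ufar and Rauh~\cite{MR17}, is $(2+o(1))\,2^n\ln n/n$.

There are good reasons to doubt that the lower bound is attained. A model with hidden variables can have full dimension and still satisfy nontrivial inequalities. For RBMs such inequalities have an evident source: every hidden unit adds a \emph{convex} function to \eqref{eq:energy}, and no output weight is available to change its sign. The lower bound does fail for $n=3$, where $m_0(3)=1$ and $m(3)=3$~\cite{MA11,MM15}.

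\subsection{Our Results}

We show that a polylogarithmic number of spare parameters removes all of these inequalities.

\begin{theorem}[Main Result]\label{thm:main}
There are absolute constants $C$ and $n_0$ such that the following holds. If $n\ge n_0$ and
\[
(m+1)(n+1)\ \ge\ 2^n+C\log^3 n,
\]
then $\RBM_{n,m}$ contains every strictly positive distribution on $\bits^n$.
\end{theorem}

The surplus $C\log^3 n$ is much smaller than the $n+1$ parameters of a single hidden unit. For most $n$, the rounding in the definition of $m_0(n)$ already provides it.

\begin{theorem}[Size of the Smallest Universal RBM]\label{thm:exact}
For all sufficiently large $n$ we have $m(n)\in\{m_0(n),m_0(n)+1\}$. Moreover, $m(n)=m_0(n)$ for all $n$ outside a set of natural density zero, and for all sufficiently large $n$ such that $n+1$ is prime.
\end{theorem}

We do not decide between the two values on the exceptional set, which contains the $n$ for which $n+1$ is a power of two. The constant $n_0$ given by our proof is very large, and we have not tried to reduce it.

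\paragraph{ReLU Networks.}
The construction also applies to feedforward networks. Write $a_+=\max(a,0)$.

\begin{theorem}[Width of Universal ReLU Networks]\label{thm:relu}
Under the hypothesis of Theorem~\ref{thm:main}, every $f:\bits^n\to\R$ can be written as $A_0+\sum_{j=1}^m (A_j)_+$ with affine $A_0,\dots,A_m$. This is false for $m<m_0(n)$, even if arbitrary real output weights are allowed.
\end{theorem}

Thus, for almost all $n$, requiring the network to be convex in its input does not cost a single neuron.

\subsection{Related and Prior Work}

The constructions of Freund and Haussler~\cite{FH91}, Younes~\cite{You96}, and Le Roux and Bengio~\cite{LB08} use about $2^n$ hidden units, one for each point or monomial. Mont\'ufar and Ay~\cite{MA11} assigned an edge of the cube to each unit and obtained $m(n)\le 2^{n-1}-1$. The closest work to ours is that of Mont\'ufar and Rauh~\cite{MR17}. They let one unit control many monomials at once, and proved
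\[
m(n)\le \frac{2(\ln(n-1)+1)}{n+1}\,(2^n-n-2)+1 .
\]

A separate line of work concerns the dimension of the model. Cueto, Morton and Sturmfels~\cite{CMS10} introduced its piecewise linear, or tropical, version and bounded its dimension using codes. The spaces $\Tan(\cF)$ below are the linear pieces of their model. Mont\'ufar and Morton~\cite{MM17} proved that $\RBM_{n,m}$ always has the expected dimension. Hence $\RBM_{n,m_0(n)}$ contains some open set of distributions, which does not imply universality. Exact representation by deep belief networks was recently studied by Smirnov~\cite{Smi26}.

We use three ideas from earlier work. Scaling the weights turns the terms of \eqref{eq:energy} into ReLUs~\cite{CMS10,MCPZ13}. A few units can cancel a convex quadratic that is produced by many others, as in the representation of symmetric functions by Martens, Chattopadhyay, Pitassi and Zemel~\cite{MCPZ13}. Finally, the unwanted contribution of a unit supported on a subcube can be cancelled by units of lower degree~\cite{You96,MR17}.

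\subsection{Our Techniques}

Suppose that a sum of $m$ ReLUs is affine on the cube, and that small changes of the weights and of an added affine term move this sum in every direction. By homogeneity, all functions are then representable. The two requirements work against each other: the first asks for exact cancellation at $2^n$ points, while the second leaves room for almost no other linear relation.

We split the input as $(y,u)$, where $y$ has $k=O(\log n)$ bits, and order the values of $y$ by a linear form $\ell$. On the \emph{fiber} obtained by fixing $u$, nearly all our ReLUs have the form $w(\ell(y)-\kappa)_+$, with a \emph{mass} $w$ and a \emph{knot} $\kappa$ that depends on $u$. Each unit can place a knot almost freely in each of the $n-k$ fibers adjacent to its home fiber. We put at most one knot between any two consecutive values of $\ell$, in such a way that the ReLUs add up to the same piecewise quadratic function of $\ell$ in every fiber. This function is cancelled by an \emph{absorbing family} of $O(k^2)$ further units.

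Moving the knots accounts for most of the $2^n$ directions. Three obstacles remain. First, each unit has $k$ weights on $y$, which must not be wasted. We use them by leaving some gaps without a knot. Such \emph{holes} can be created without changing the sum, by mixing units of masses $2$, $3$ and $4$. Second, $n+1$ need not divide the size of a fiber, so the fibers cannot all be treated alike. We change the number of units one at a time, by splitting a unit of mass $4$ into two of mass $2$, and we repair the resulting imbalance by a flow in the hypercube. Third, the absorbing family and the affine term have weights on $u$. Wasting only those of the affine term would already cost almost a whole unit. We use these weights by adding local constraints in a few fibers, which are chosen greedily.

\subsection{Organization}

Section~\ref{sec:prelims} fixes notation and records a fact about flows. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Section~\ref{sec:apps} derives Theorems~\ref{thm:exact} and~\ref{thm:relu}, and Section~\ref{sec:conc} lists open problems.

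\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$, $e_i$ for the standard basis vectors, and $\oplus$ for addition modulo two. The space of affine functions on $\bits^n$ is denoted by $\Aff$; it has dimension $n+1$. A \emph{facet} of a subcube is obtained by fixing one more coordinate. All asymptotic notation refers to $n\to\infty$ and hides only absolute constants.

\paragraph{Flows in the Hypercube.}
We will use the following standard fact.

\begin{fact}\label{fact:flow}
Let $\phi$ be an integer-valued function on the vertices of a hypercube graph, with sum zero and with $|\phi|\le\Lambda$ for an integer $\Lambda$. Then there is an integer flow with net outflow $\phi(v)$ at each vertex $v$ and with at most $\Lambda$ units on each edge.
\end{fact}
\begin{proof}
By the edge-isoperimetric inequality, at least $\min(|U|,|U^c|)$ edges leave any vertex set $U$. Also $|\sum_{v\in U}\phi(v)|\le\Lambda\min(|U|,|U^c|)$. The claim follows from the integral max-flow min-cut theorem.
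\end{proof}

\section{Main Structural Result: Proof of Theorem~\ref{thm:main}}\label{sec:main}

Section~\ref{ssec:reduction} reduces the theorem to a statement about ReLUs. Section~\ref{ssec:order} defines the ordering of a fiber, and Section~\ref{ssec:absorber} builds the absorbing family. Sections~\ref{ssec:words} and~\ref{ssec:construction} construct the remaining units. Section~\ref{ssec:span} proves that their derivatives are independent. Throughout, $n$ is sufficiently large.

\subsection{Reduction to Balanced Spanning Families}\label{ssec:reduction}

\begin{definition}
A \emph{family} is a finite multiset $\cF$ of affine functions, none of which has a zero on $\bits^n$. Its \emph{tangent space} is
\[
\Tan(\cF)=\Aff+\sum_{A\in\cF}\one[A>0]\cdot\Aff .
\]
The family is \emph{balanced} if $\sum_{A\in\cF}A_+\in\Aff$. It is \emph{spanning} if $\Tan(\cF)$ contains all functions on $\bits^n$.
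\end{definition}

\begin{lemma}\label{lem:reduction}
If there is a balanced spanning family of size $m$, then every function on $\bits^n$ has the form \eqref{eq:energy}. Every function also has the form $A_0+\sum_{j=1}^m (A_j)_+$.
\end{lemma}
\begin{proof}
Choose affine functions $P_0^f$ and $P_A^f$, depending linearly on $f$, with $f=P_0^f+\sum_A\one[A>0]P_A^f$. Let $Q=\sum_A A_+\in\Aff$. For large $\lambda$, the function $\lambda A+P_A^f$ has the same signs as $A$. Hence
\[
f=P_0^f-\lambda Q+\sum_A(\lambda A+P_A^f)_+ ,
\]
which is the second claim. Let $\Phi_\lambda(f)$ be the right-hand side with $a_+$ replaced by $\ln(1+e^a)$. Since no $A$ has a zero, $\Phi_\lambda(f)\to f$ uniformly on bounded sets. Fix a target $f_0$. For large $\lambda$, the continuous map $f\mapsto f_0+f-\Phi_\lambda(f)$ sends the closed unit ball around $f_0$ into itself. By Brouwer's theorem it has a fixed point $f$, and then $\Phi_\lambda(f)=f_0$.
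\end{proof}

A hidden unit with zero weights does not change the distribution. It therefore suffices to prove the following.

\begin{theorem}\label{thm:family}
There is a balanced spanning family of size $\lceil (2^n+W)/(n+1)\rceil-1$ for some $W=O(\log^3 n)$.
\end{theorem}

We build the family in stages, using a simple observation.

\begin{lemma}\label{lem:extend}
Let $\cF$ be a balanced family, and let $\cG$ be a family with $\sum_{A\in\cG}A_+\in\Tan(\cF)$. Then there is a balanced family of size $|\cF|+|\cG|$ whose tangent space is $\Tan(\cF)+\Tan(\cG)$.
\end{lemma}
\begin{proof}
Write $\sum_{A\in\cG}A_+=P_0+\sum_{A\in\cF}\one[A>0]P_A$. Take $\cG$ together with the functions $\lambda A-P_A$ for $A\in\cF$, where $\lambda$ is so large that $\lambda A-P_A$ has the same signs as $A$.
\end{proof}

\subsection{An Ordering with Many Repeated Steps}\label{ssec:order}

Choose $k$ such that $K=2^k$ lies in $[n^5,4n^5)$ and $t=n-k$ is even. Put
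\[
s=\lfloor K/(n+1)\rfloor,\qquad N=K/2,\qquad h=k-2 .
\]
We write $x=(y,u)$ with $y\in\bits^k$ and $u\in\bits^t$. The set of points with a given $u$ is the \emph{fiber} $u$. A fiber is even or odd according to the Hamming weight of $u$. The coordinates of $y$ are called $y_*,y_0,\dots,y_h$, and we identify $y$ with the pair $(y_*,i)$, where $i=\sum_{j=0}^h2^jy_j<N$.

Let $q=\lfloor (h-9)/25\rfloor$. The bit positions $25,50,\dots,25q$ are \emph{marked}. Set
\[
T=2^{25q},\qquad S=\sum_{j=1}^q 2^{25j},\qquad \ell(y)=i+(S+\tfrac12)\,y_* .
\]
Then $T=\Theta(K)$, $T\le N/1024$ and $T<S<1.01\,T$. The coordinates $y_*$ and $y_j$ with $j>25q$ are \emph{major}.

We call $\ell(y)$ the \emph{height} of $y$. List the points as $y^{(0)}=0,y^{(1)},\dots,y^{(K-1)}$, with heights $0=\ell_0<\dots<\ell_{K-1}=R$, where $R=N+S-\frac12$. For $1\le p<K$, \emph{gap $p$} is the open interval $(\ell_{p-1},\ell_p)$. Its \emph{direction} is $d_p=y^{(p)}-y^{(p-1)}$, and we write $\Delta_pf=f(y^{(p)})-f(y^{(p-1)})$. The first $S$ and the last $S$ gaps have length $1$. All other gaps have length $\frac12$, and gap $K/2$ contains $R/2$.

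In the usual binary order, the top bit changes only once. We interleave two copies of that order so that $k$ independent directions all occur many times.

\begin{lemma}\label{lem:zones}
There are linearly independent vectors $v_1,\dots,v_k\in\R^k$ and intervals of gaps $Z_1,\dots,Z_k$, called \emph{zones}, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The zones are at least $10$ gaps apart, contain $o(K)$ gaps in total, and lie between the heights $R/2+T/5$ and $0.8R$.
\item For some $\delta_a\in\{8,2^{28}\}$, the zone $Z_a$ contains $5s$ triples of gaps $\{p,p+\delta_a,p+2\delta_a\}$. Each triple ends at least $8$ gaps before the next one begins. We call these gaps the \emph{sites} of $Z_a$.
\item All sites of $Z_a$ have direction $v_a$. Their lower endpoints agree on the major coordinates, and so do their upper endpoints.
\end{enumerate}
\end{lemma}
\begin{proof}
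Let $c\in\bits$ and $i+S+c<N$. The points $(1,i)$ and $(0,i+S+c)$ are consecutive. Add $i$ and $S$ in binary with initial carry $c$, and let $J\subseteq\{0,\dots,h\}$ be the set of positions that receive a carry. The difference of the two points is
\begin{equation}\label{eq:carry}
e_*-\sum_{j\text{ marked}}e_j+\sum_{j\in J}f_j,\qquad\text{where } f_0=-e_0 \text{ and } f_j=2e_{j-1}-e_j \text{ for } j\ge1 .
\end{equation}

We describe $k$ patterns. Each fixes $c$ and some bits of $i$, and thereby determines $J$. The first pattern has $c=0$ and all marked bits equal to zero, and gives $J=\emptyset$. There is one further pattern for each $j\in\{0,\dots,h\}$. Let $j'$ be the largest marked position below $j$, and let $c=0$. If there is no such position, let $j'=0$ and $c=1$. Set the bits $j',\dots,j-1$ to one. Set bit $j$ and all remaining marked bits to zero, and if $j$ is marked, also set bit $j+1$ to zero. The resulting carry set $J_j$ is $\{j'+1,\dots,j\}$, together with $0$ if $c=1$, and together with $j+1$ if $j$ is marked.

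If $j$ is marked, then $J_{j+1}=\{j+1\}$. After removing this element from $J_j$, each $J_j$ has maximum $j$. So the indicator vectors of the $J_j$ are linearly independent. Since the $f_j$ are independent and do not involve $e_*$, the $k$ vectors \eqref{eq:carry} are independent as well. Up to sign, they are the vectors $v_a$.

We next fix the locations. In the pattern $j=h$, also set the bits $25q-1$ and $25q-2$ to one, so that $N/2-T/4\le i<N/2$. In every other pattern, set bit $h$ to one and bit $h-1$ to zero, so that $N/2\le i<3N/4$. These settings are consistent with the patterns and do not change the carries. They give the heights claimed in (i), because $R/2<N/2+0.51\,T$.

Each pattern now fixes at most $k/25+O(1)$ bits, and $2^{k/25}=O(n^{1/5})$. Cut the range of $i$ into aligned dyadic windows of length $\Theta(K/\sqrt n)$. Each pattern occurs in $\Omega(n^{0.3})$ windows, and it occurs $\Omega(Kn^{-0.7})$ times in each of them. Choose distinct, nonadjacent windows for the $k$ patterns. The corresponding gaps form the zones, and (i) and (iii) follow.

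Finally, the bits $2,3$ are free when $c=0$, and the bits $27,28$ are free when $c=1$. Set all free bits below this pair to zero, and let the pair take its three smallest values. Increasing $i$ by one advances the gap by two. We therefore obtain $\Omega(Kn^{-0.7})\ge5s$ triples as in (ii).
\end{proof}

\subsection{The Absorbing Family}\label{ssec:absorber}

We call gap $p$ \emph{available} in the following two cases, and attach a number $\lambda_p$ to it:
\[
\lambda_p=1\ \text{ if }\ 5s\le p\le K/2-200,\qquad\quad
\lambda_p=t-1\ \text{ if }\ K/2+4t\le p\le K-5s .
\]

\begin{lemma}\label{lem:absorber}
There are a space $\Sigma$ of functions of $y$, of dimension $r$ with $k<r=O(k^2)$, and a balanced family $\cA$ of size $r-1$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\Tan(\cA)$ contains $\Sigma\cdot\Aff$. It also contains every function of $y$ that is a quadratic polynomial in $\ell$ on each of the three height ranges $[0,S]$, $[S,R-S]$ and $[R-S,R]$.
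\item For $\sigma\in\Sigma$, the increment $\Delta_p\sigma$ is the same at all sites $p$ of a given zone.
\item If $\sigma\in\Sigma$ and $g\in\R^k$ satisfy $\Delta_p\sigma+\lambda_p\,g\cdot d_p=0$ for all available $p$, then $\sigma$ is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the coordinates of $y$ as follows: first $y_{h-1},y_{h-2},y_{h-3}$, then the other major coordinates, and then $y_{25q},y_{25q-1},\dots,y_0$. Let $\Pi_j$ be the subcube of points that agree with $(0,S)$ on the first $j$ coordinates. Let $\Pi_j'$ be its image under complementing all bits. Form a list of subcubes, starting with $\Pi_0,\dots,\Pi_k,\Pi_1',\dots,\Pi'_k$. Append all facets of $\Pi_0$, and all facets of those $\Pi_j$ and $\Pi_j'$ that fix every major coordinate. Let $\Sigma$ be the span of the indicators of these $O(k^2)$ subcubes. It contains all affine functions of $y$.

Go through the list, and keep a subcube if its indicator is independent of the earlier ones. For each kept $\Pi\ne\Pi_0$, let $A_\Pi(y)$ be $\frac12$ minus the number of constraints of $\Pi$ that $y$ violates. Then $(A_\Pi)_+=\frac12\one_\Pi$. Since $\Pi$ is a facet of an earlier subcube of the list, this function lies in the tangent space of the functions chosen before. Starting from the empty family and applying Lemma~\ref{lem:extend} repeatedly, we obtain a balanced family $\cA$ of size $r-1$ whose tangent space is spanned by $\Sigma\cdot\Aff$.

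(i) The set of points of height at most $S$ is the disjoint union of $\Pi_k$ and of the sets $\Pi_{j-1}\setminus\Pi_j$ for which the $j$th coordinate is marked. Hence its indicator times any affine function of $y$ lies in $\Sigma$. Its indicator times any quadratic therefore lies in $\Tan(\cA)$. The same holds for the points of height at least $R-S$, by symmetry, and for the whole cube.

(ii) Every $\sigma\in\Sigma$ can be written as
\[
\sigma=\alpha+\beta\,y_{h-1}y_{h-2}+\rho ,
\]
where $\alpha$ is affine, $\beta\in\R$, and $\rho$ vanishes unless $y_{h-1}=y_{h-2}=y_{h-3}$. Moreover, $\rho$ depends only on the major coordinates, except on the two subcubes $\{y_*=0,\ i<2T\}$ and $\{y_*=1,\ i\ge N-2T\}$. The zones avoid these subcubes, so (ii) follows from Lemma~\ref{lem:zones}(iii).

(iii) By assumption, $\sigma+g\cdot y$ is constant along the lower range of available gaps, and $\sigma+(t-1)g\cdot y$ is constant along the upper range. Let $U$ be the set where $y_{h-1},y_{h-2},y_{h-3}$ are not all equal. The points of $U$ with $y_h=0$ lie in the lower range, and those with $y_h=1$ lie in the upper range. On $U$ we have $\rho=0$. The relation $(1,0,0)+(0,1,1)=(0,0,1)+(1,1,0)$ in the three coordinates gives $\beta=0$. Each half of $U$ affinely spans a hyperplane $y_h=\text{const}$. Hence both $\nabla\alpha+g$ and $\nabla\alpha+(t-1)g$ are multiples of $e_h$, and so are $g$ and $\nabla\alpha$.

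Now consider the points whose height is within $T/4$ of $R/2$. Their major coordinates are determined by $y_*$, and $y_h=1-y_*$. So $\sigma$ depends only on $y_*$ there. Let $\eta$ be its increment from $y_*=0$ to $y_*=1$. These points include available gaps of both ranges, which gives $\eta-g_h=0=\eta-(t-1)g_h$. Thus $g=0$ and $\eta=0$.

It follows that $\sigma$ is constant except possibly on the first and last $5s$ points. On the subcube $\{y_*=0,\ i<T\}$, which contains the first $5s$ points, $\sigma$ is affine. It is constant on more than half of this subcube, and therefore on all of it. The other end is symmetric.
\end{proof}

\subsection{Units, Knots and Words}\label{ssec:words}

A \emph{unit} is specified by a \emph{mass} $w>0$, a \emph{home} fiber $z$, a \emph{center} $\theta\in\R$, and \emph{legs} $\theta_1,\dots,\theta_t>\theta$. It is the affine function
\begin{equation}\label{eq:unit}
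A(y,u)=w\,\big(\ell(y)-\kappa(u)\big),\qquad \kappa(u)=\theta+\sum_{i:\,u_i\ne z_i}(\theta_i-\theta).
\end{equation}
We call $\kappa(u)$ its \emph{knot} in fiber $u$. The knot in fiber $z$ is the center, and the knot in fiber $z\oplus e_i$ is leg $i$. The knot $\theta_1+\theta_2-\theta$ in fiber $z\oplus e_1\oplus e_2$ is the \emph{corner}. A knot is \emph{visible} if it lies in a gap. If $\kappa(u)>R$, then $A$ is negative on the whole fiber $u$.

We describe the visible knots of a fiber by a \emph{word} $(w_1,\dots,w_{K-1})$. The letter $w_p$ is the mass of the knot in gap $p$. If there is no such knot, then $w_p=0$ and $p$ is a \emph{hole}. The \emph{state} after $p$ letters is $\xi_p=1+\sum_{j\le p}(w_j-3)$. The word is \emph{valid} if $\xi_{p-1}=3$ at every hole $p$, and $\xi_{p-1}<3$ and $\xi_p>0$ at every other $p$.

\begin{lemma}\label{lem:word}
Given a valid word, define for each $p$ with $w_p>0$ the position
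\[
\kappa_p=\ell_p-\frac{3-\xi_{p-1}}{w_p}\,(\ell_p-\ell_{p-1}).
\]
Then $\kappa_p$ lies in gap $p$. The function $\varphi(y)=\sum_{p:\,w_p>0} w_p(\ell(y)-\kappa_p)_+$ satisfies $\varphi(0)=0$ and $\Delta_p\varphi=(3p-1)(\ell_p-\ell_{p-1})$ for all $p$. In particular, $\varphi$ does not depend on the word.
\end{lemma}
\begin{proof}
Validity gives $0<3-\xi_{p-1}<w_p$, so $\kappa_p$ lies in gap $p$. The knots in earlier gaps contribute $\sum_{j<p}w_j=3p-4+\xi_{p-1}$ to the ratio $\Delta_p\varphi/(\ell_p-\ell_{p-1})$. Gap $p$ itself contributes $3-\xi_{p-1}$, whether or not it is a hole.
\end{proof}

Define $\mu$ by letting $t\mu$ be the integer in $[t+1,2t+1]$ that is congruent to $3(K-1)$ modulo $t+1$. Thus $1<\mu<3$. Our letters are $0,2,3,4$ and $\mu$, where $\mu$ counts as a separate letter even if it equals $2$. We assemble words from the following \emph{blocks}. Each is valid when entered in state $1$, and ends in state $1$.
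\begin{itemize}
\item The single letter $(3)$, the \emph{pair} $(4,2)$, and the \emph{hole block} $(4,4,0,4)$.
\item The \emph{anchor block}. Starting in state $1$, write $4$ if the state is less than $2$ and write $\mu$ otherwise, until $\mu$ has been written $t$ times. The state stays in $(0,3)$, and it ends at an integer because $t\mu$ is an integer. If it ends at $2$, append the letter $2$. Finally, insert forty $3$'s, either immediately after the second $\mu$ (the \emph{early} version) or immediately before it (the \emph{late} version). The length is at most $3t+41$.
\end{itemize}
Every word will end with the \emph{ordinary tail} $(4,2,4,2)$ or with the \emph{special tail} $(4,\mu,4,4)$. The latter passes through the states $2,\mu-1,\mu,\mu+1$, so it is also valid. The letters of such a word sum to $3(K-1)$ in the first case and to $3(K-1)+\mu$ in the second.

\subsection{Construction of the Main Family}\label{ssec:construction}

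We first decide which units exist and in which gaps their visible knots lie. The positions of the knots, and hence the weights, are then read off from Lemma~\ref{lem:word}.

\paragraph{Step 1: Units and tests.}
By the choice of $\mu$, there are integers $D=0.99s+O(1)$ and $H$, with $D$ divisible by $3$, such that
\begin{equation}\label{eq:mass}
(t+1)(3D+4H)+t\mu=3(K-1).
\end{equation}
Put $c^*=K/(n+1)-D-1$. Then $H=(0.0075+o(1))s$ and $c^*=(0.01+o(1))s$.

Let $b$ be the largest integer with $b\le rt$ and $b\equiv2^n\pmod{n+1}$. Note that $b\ge n$. The main family $\cG$ will have $(2^n-b)/(n+1)$ units. Each fiber $z$ is the home of the following units.
\begin{itemize}
\item One \emph{anchor}, of mass $\mu$.
\item $D$ \emph{deep units}, numbered $1,\dots,D$, with masses $3,4,2,3,4,2,\dots$
\item $c(z)$ \emph{stars}. Of these, $2H-c(z)$ have mass $4$ and $2(c(z)-H)$ have mass $2$, so their total mass is $4H$.
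\end{itemize}
The total number of stars must be the integer $c^*2^t-b/(n+1)$. Write it as $C_0+C_1$ with $|C_0-C_1|\le1$. Spread $C_0$ stars as evenly as possible over the even fibers, and $C_1$ stars over the odd fibers. Then $|c(z)-c^*|\le2$, and each fiber has $\Theta(s)$ stars of each mass. Let $X$ be the integer $(n+1)c^*2^{t-1}$, and set
\begin{equation}\label{eq:parity}
b_0=X-C_0-nC_1,\qquad b_1=X-C_1-nC_0 .
\end{equation}
Then $b_0+b_1=b$ and $|b_0-b_1|<n$, so both numbers are nonnegative.

A \emph{test} is a pair $(\pi,u)$, where $u$ is a fiber and $\pi$ is either an available gap or the symbol $0$. Fix any $b$ tests in distinct fibers, of which $b_0$ are even and $b_1$ are odd. We will specify them in Section~\ref{ssec:span}. A test $(p,u)$ asks for a hole at gap $p$ of fiber $u$. A test $(0,z)$ declares the anchor with home $z$ to be \emph{special}.

The visible knots will be all legs, the centers of the stars, and the corners of the deep units and of the special anchors.

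\paragraph{Step 2: Probes.}
An \emph{$a$-probe}, for $a\in[k]$, is a set of legs in one fiber. It will be placed between two consecutive holes of the zone $Z_a$. We choose pairwise disjoint probes of two kinds.

At each home, group the first $D_0=D/4+O(1)$ deep units into \emph{pools} of $3\cdot2^{30}$ consecutive units. A subset of a pool is \emph{$a$-admissible} if its masses can be arranged as one of the three strings
\begin{equation}\label{eq:strings}
4\;3^{\delta_a-4}\;4\;4,\qquad 4\;3^{2\delta_a-4}\;4\;4,\qquad 4\;4\;2\;3^{\delta_a-6}\;4\;4 ,
\end{equation}
where exponents denote repetition. Their lengths are $\delta_a-1$, $2\delta_a-1$ and $\delta_a-1$.

The indicator vectors of the $a$-admissible subsets span all real vectors indexed by the pool. Indeed, consider a vector orthogonal to all of them. Exchanging units of equal mass shows that it is constant on each mass class. The first two strings then force the constants for masses $3$ and $4$ to vanish, and the third does the same for mass $2$.

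For each $a$, choose a basis consisting of $a$-admissible subsets, the same in all pools. To each pair $(a,I)$ with $I$ in the $a$th basis, assign a different index $i\in\{3,\dots,t\}$. In every pool, the $i$th legs of the units of $I$ form a \emph{pool $a$-probe}. Each fiber contains $D_0$ pool $a$-probes.

Every other deep unit, and every star, uses one leg for each $a$ as a \emph{single $a$-probe}. A deep unit uses leg $a+2$. For the stars we use the following claim. Let $\varepsilon(u)\in\{0,1,2\}$ be the number of tests of the form $(p,u)$ with $p\neq 0$ or of the form $(0,u\oplus e_1\oplus e_2)$.

\begin{claim}\label{claim:transport}
The stars can choose their probes so that each fiber $u$ contains exactly
\[
\nu(u)=(n+1)c^*-c(u)-\sum_{i=1}^t c(u\oplus e_i)-\varepsilon(u)
\]
of them, and so that $c^*+O(n)$ of these are $a$-probes, for each $a$.
\end{claim}
\begin{proof}
Number the stars at each home. Suppose first that star $j$ uses leg $\iota_j(a)$ as its $a$-probe, where the injections $\iota_j:[k]\to[t]$ do not depend on the home. Then each fiber contains $c^*+O(1)$ such $a$-probes. Since $\nu(u)=kc^*+O(n)$, the excess $\phi(u)$ over $\nu(u)$ is bounded in absolute value by an integer $\Lambda=O(n)$, whatever the $\iota_j$ are.

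The even fibers contain $kC_1$ probes of stars in total. By \eqref{eq:parity}, the sum of $\nu$ over these fibers is $X-C_0-tC_1-b_0=kC_1$. Thus $\phi$ sums to zero over the even fibers, and likewise over the odd ones.

There are $\Theta(n^4)$ stars at each home. For each $i\in\{2,\dots,t\}$, reserve $2\Lambda$ star numbers $j$ that occur at every home. Let half of them have $\iota_j(1)=1$ and half have $\iota_j(1)=i$, with $\iota_j(a)\notin\{1,i\}$ for $a>1$. Switching such stars at home $z$ between legs $1$ and $i$ moves up to $\Lambda$ probes in either direction between the fibers $z\oplus e_1$ and $z\oplus e_i$. The vectors $e_1\oplus e_i$ make each parity class a hypercube graph. By Fact~\ref{fact:flow}, these switches can remove the excess everywhere.
\end{proof}

\paragraph{Step 3: The word of a fiber.}
Fix a fiber $u$. We prescribe the following disjoint parts of its word, and assign knots to some of their letters. A knot is always assigned to a letter equal to its mass.
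\begin{enumerate}[label=(\alph*)]
\item For $j\in[D]$, gap $j$ holds leg $1$ of the deep unit $j$ with home $u\oplus e_1$. Gap $D+j$ holds leg $2$ of the deep unit $j$ with home $u\oplus e_2$. Gap $K-5-D+j$ holds the corner of the deep unit $j$ with home $u\oplus e_1\oplus e_2$.

\item The gaps $2D+1,\dots,2D+2s$ carry $s$ pairs. The centers of the stars with home $u$ are placed among them, in such a way that the first six of these gaps all hold centers.

\item An anchor block starts at gap $K/2-100$. Its $i$th letter $\mu$ is leg $i$ of the anchor with home $u\oplus e_i$. We use the early version exactly when the anchor with home $u\oplus e_2$ is special.

\item The last four gaps carry a tail. It is the special tail exactly when the anchor with home $u\oplus e_1\oplus e_2$ is special, and then its letter $\mu$ is the corner of that anchor.

\item If $(p,u)$ is a test with $p\ne0$, there is a hole block whose hole is at gap $p$.

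\item For each $a$, let $n_a$ be the number of $a$-probes in the fiber, so that $D\le n_a<2s$. Choose $2s$ consecutive triples of $Z_a$ that all lie on one side of the block in (e), if there is one, and at least $8$ gaps away from it. Choose $n_a+1$ holes among their sites as follows. Each of the first $D_0$ triples supplies two holes, at distance $\delta_a$ or $2\delta_a$, and the gaps between them are filled by one pool $a$-probe, arranged as in \eqref{eq:strings}. Each of the next $n_a+1-2D_0$ triples supplies one hole.

There remain $n_a-D_0$ spaces between consecutive holes. Each receives a string $4\;4\;2\;3\cdots3\;4\;4$, which contains at least two $3$'s. One of its letters is given to a single $a$-probe, and all its other letters are given to unused legs of pooled units that belong to no probe. We put $4\;4$ before the first hole and $4$ after the last one.
\end{enumerate}
There are enough legs for (f): the zones contain $o(K)$ gaps, while the fiber contains $\Omega(K)$ legs of pooled units of each mass.

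Apart from the tail, every prescribed part is a concatenation of blocks. The rest of the word consists of $O(k)$ intervals of total length $(1-o(1))K$. The number of visible knots of mass $2$ in the fiber lies between $0.3K$ and $0.4K$. We can therefore fill the remaining intervals with pairs and $3$'s so that the number of $2$'s in the word equals the number of these knots. We do this so that at least $K/50$ of the new pairs lie beyond gap $0.9K$. The resulting word is valid.

\begin{claim}\label{claim:count}
Each nonzero letter occurs in the word exactly as often as the fiber has visible knots of that mass.
\end{claim}
\begin{proof}
Part (f) has $k+kD+\nu(u)$ holes. The number of holes plus the number of visible knots is therefore
\[
k+kD+\nu(u)+\varepsilon(u)+t+(t+1)D+c(u)+\sum_i c(u\oplus e_i)=n+(n+1)(D+c^*)=K-1 .
\]
So there are as many nonzero letters as visible knots. By \eqref{eq:mass} and (d), the sum of the letters equals the total mass of these knots. The counts agree for the letters $\mu$ and $2$ by construction. The two equations then force them to agree for $3$ and $4$.
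\end{proof}

At most $0.011K$ legs of stars are still unassigned. We assign them to letters of the pairs beyond gap $0.9K$. All knots that now remain are legs of deep units with index at least $3$, and all remaining letters lie beyond gap $2D+6$. By Claim~\ref{claim:count} we can match them, which we do arbitrarily.

\paragraph{Step 4: The weights.}
Give every assigned knot the position prescribed by Lemma~\ref{lem:word}. This determines the legs of all units and the centers of the stars. For a deep unit with assigned corner $\gamma$, let $\theta=\theta_1+\theta_2-\gamma$. For every anchor, special or not, let $\theta=\bar\theta_1+\bar\theta_2-\bar\gamma$. Here $\bar\theta_1,\bar\theta_2$ are the positions of the first two letters $\mu$ in the early anchor block, and $\bar\gamma$ is the position of the letter $\mu$ in the special tail. Let $\cG$ be the collection of the resulting functions \eqref{eq:unit}.

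\begin{proposition}\label{prop:main-family}
The centers of the deep units and of the anchors are negative. Every other knot that was not assigned to a gap exceeds $R$. Consequently $\cG$ is a family, and $\sum_{A\in\cG}A_+\in\Tan(\cA)$.
\end{proposition}
\begin{proof}
A star has center less than $4s$, and its legs exceed $R/2+T/5$. Hence its knots at distance at least two from its home exceed $R$.

Deep unit $j$ has $\theta_1<\theta_2<D+j$ and $\gamma>R-(5+D-j)$, so $\theta<0$. Its other legs exceed $2D+6$. Every unassigned knot other than the center is at least $\theta_1+\theta_i-\theta=\gamma+\theta_i-\theta_2$ for some $i\ge3$. This exceeds $R$.

For an anchor, $\bar\theta_1<\bar\theta_2<R/2-40$ and $\bar\gamma>R-3$, so $\theta<0$. We have $\theta_1=\bar\theta_1$, and $\theta_i>\bar\theta_2+20$ for $i\ge3$. Also $\theta_2=\bar\theta_2$ if the anchor is special, and $\theta_2=\bar\theta_2+20$ otherwise. So the corner of a special anchor is $\bar\gamma$, as required. Every other knot at distance at least two from the home is at least $\bar\gamma+20>R$.

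No knot is the height of a point, so no unit has a zero. The three parts in (a) have the same letters in every fiber and are entered in state $1$. Hence the negative centers, with their masses, are the same in every fiber. By Lemma~\ref{lem:word}, $\sum_{A\in\cG}A_+$ equals $\varphi(y)$ plus a fixed affine function of $\ell(y)$. On each of the three ranges of Lemma~\ref{lem:absorber}(i), the gaps have equal length, so $\varphi$ is quadratic in $\ell$. That lemma completes the proof.
\end{proof}

\subsection{Completing the Proof}\label{ssec:span}

Let $\chi_i(u)=1-2u_i$, and let $\cX$ be the span of $\chi_1,\dots,\chi_t$. The functions $\sum_i\sigma_i(y)\chi_i(u)$ with $\sigma_i\in\Sigma$ form a subspace of $\Tan(\cA)$ of dimension $rt$. Fix a subspace $\cB$ of it of dimension $b$.

\begin{proposition}\label{prop:independent}
The tests can be chosen so that the following holds. If $B\in\cB$ and $P_A\in\Aff$, for $A\in\cG$, satisfy
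\begin{equation}\label{eq:relation}
B+\sum_{A\in\cG}\one[A>0]\,P_A=0 ,
\end{equation}
then $B=0$ and $P_A=0$ for all $A$.
\end{proposition}

This proposition implies Theorem~\ref{thm:family}. Indeed, $b+(n+1)|\cG|=2^n$, so the proposition shows that $\Tan(\cA)+\Tan(\cG)$ contains all functions. By Proposition~\ref{prop:main-family} and Lemma~\ref{lem:extend}, there is a balanced spanning family of size
\[
r-1+\Big\lceil\frac{2^n-rt}{n+1}\Big\rceil=\Big\lceil\frac{2^n+r(k+1)}{n+1}\Big\rceil-1 ,
\]
and $r(k+1)=O(\log^3n)$.

\begin{proof}[Proof of Proposition~\ref{prop:independent}]
We first analyze \eqref{eq:relation} for an arbitrary choice of tests. Let $g_A\in\R^k$ be the gradient of $P_A$ with respect to $y$. Let $\Gamma(p,u)$ be the sum of the $g_A$ over all units whose knot in fiber $u$ is less than $\ell_{p-1}$. Taking the increment of \eqref{eq:relation} across gap $p$ of fiber $u$ gives
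\begin{equation}\label{eq:gap}
\Delta_pB(\cdot,u)+\Gamma(p,u)\cdot d_p=
\begin{cases}
0&\text{if the gap is a hole,}\\
-P_A(y^{(p)},u)&\text{if the gap holds a knot of }A .
\end{cases}
\end{equation}
Evaluating \eqref{eq:relation} at $y=0$ gives
\begin{equation}\label{eq:bottom}
B(0,z)+\sum_{A}P_A(0,z)=0 ,
\end{equation}
where the sum is over the anchor and the deep units with home $z$.

\medskip\noindent\emph{The gradients of deep units and stars vanish.}
Subtract the equations \eqref{eq:gap} for two consecutive holes placed in $Z_a$ by Step 3(f). By Lemma~\ref{lem:absorber}(ii), the terms involving $B$ cancel. Hence $\sum g_A\cdot v_a=0$, where the sum is over the knots between the two holes. The pool $a$-probes of a pool form a basis, so $g_A\cdot v_a=0$ for every pooled unit. A single $a$-probe shares its space only with pooled units, so the same holds for all other deep units and all stars. Since the $v_a$ form a basis of $\R^k$, all these gradients are zero.

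\medskip\noindent\emph{The gradients of anchors are determined by $B$.}
Fix a site $p_a$ of each zone, and define $g_B:\bits^t\to\R^k$ by
\[
(t-1)\,g_B(u)\cdot v_a=-\Delta_{p_a}B(\cdot,u)\qquad\text{for all } a\in[k].
\]
The coordinates of $g_B$ lie in $\cX$ and depend linearly on $B$. Let $g(z)$ be the vector $g_A$ of the anchor with home $z$, and let $M$ be the adjacency operator of $\bits^t$. The zones lie above the anchor block and below the tail, so $\Gamma(p,u)=((I+M)g)(u)$ in every zone. The operator $I+M$ acts on $\cX$ as multiplication by $t-1$. Therefore \eqref{eq:gap}, at one hole of each zone, gives $(I+M)g=(I+M)g_B$. The eigenvalues $1+t-2j$ of $I+M$ are odd, because $t$ is even. It follows that $g=g_B$.

\medskip\noindent\emph{Each test imposes a linear condition on $B$.}
For an available gap $p$, define a linear map $E_p:\cB\to\cX$ by
\[
E_pB(u)=\Delta_pB(\cdot,u)+\lambda_p\,g_B(u)\cdot d_p .
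\]
Since $\Gamma(p,u)=\lambda_pg_B(u)$, a test $(p,u)$ forces $E_pB(u)=0$.

Now consider a test $(0,z)$. Each unit $A$ in \eqref{eq:bottom} then has visible knots in the fibers $z\oplus e_1$, $z\oplus e_2$ and $z\oplus e_1\oplus e_2$. They lie in gaps $p,p',p''$ that are fixed by Step 3(a), (c) and (d), independently of $z$ and of the other tests. Since $P_A$ is affine,
\begin{align*}
P_A(0,z)={}&P_A(y^{(p)},z\oplus e_1)+P_A(y^{(p')},z\oplus e_2)-P_A(y^{(p'')},z\oplus e_1\oplus e_2)\\
&-g_A\cdot\big(y^{(p)}+y^{(p')}-y^{(p'')}\big).
\end{align*}
Here $g_A$ is $0$ or $g_B(z)$. The first three terms are given by \eqref{eq:gap}. In the relevant fiber $u$, the vector $\Gamma$ equals $(t-1)g_B(u)$ at a corner, $g_B(u)+g_B(u\oplus e_1)$ at leg $2$ of the anchor, and $g_B(u)$ at the other legs involved. Substituting into \eqref{eq:bottom} gives an equation $E_0B(z)=0$. The function $E_0B$ is $B(0,\cdot)$ plus a fixed linear combination of translates of increments of $B$ and of coordinates of $g_B$. Thus $E_0:\cB\to\cX$ is linear, and $E_0B=B(0,\cdot)$ whenever $B$ does not depend on $y$. None of the maps $E_\pi$ depends on the choice of tests.

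\medskip\noindent\emph{Choosing the tests.}
The maps $E_\pi$ have no common kernel. Indeed, let $B=\sum_i\sigma_i\chi_i$ and $g_B=\sum_ig_i\chi_i$. If $E_pB=0$ for all available $p$, then Lemma~\ref{lem:absorber}(iii) applies to each pair $(\sigma_i,g_i)$. So $B$ does not depend on $y$, and $E_0B=0$ gives $B=0$.

A nonzero function in $\cX$ is nonzero on at least a quarter of each parity class. To see this, fix all but three coordinates, leaving free a coordinate with nonzero coefficient. The four remaining points of a given parity are affinely independent, so the function does not vanish on all of them.

We now choose the tests one at a time. After fewer than $b$ tests, some nonzero $B\in\cB$ satisfies all their conditions. Choose $\pi$ with $E_\pi B\ne0$. Since $b<2^{t-3}$, there is an unused fiber $u$, of whichever parity we need, with $E_\pi B(u)\ne0$. The test $(\pi,u)$ lowers the dimension of the solution space by one. After $b_0$ even and $b_1$ odd tests, only $B=0$ remains.

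\medskip\noindent\emph{Conclusion.}
With these tests, \eqref{eq:relation} forces $B=0$, and hence $g_A=0$ for all $A$. Each $P_A$ is then an affine function of $u$ alone. By \eqref{eq:gap}, it vanishes at every fiber in which $A$ has a visible knot. For a star or a deep unit these fibers affinely span $\R^t$, so $P_A=0$. For an anchor, $P_A$ vanishes at the $t$ neighbors of its home, and by \eqref{eq:bottom} also at the home. So it is zero as well.
\end{proof}

This completes the proofs of Theorems~\ref{thm:family} and~\ref{thm:main}.

\section{Applications of Theorem~\ref{thm:main}}\label{sec:apps}

\subsection{ReLU Networks and the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
The first claim follows from Theorem~\ref{thm:family} and Lemma~\ref{lem:reduction}. For the second, a function $A_0+\sum_{j=1}^m c_j(A_j)_+$ lies in the space $\Aff+\sum_j\one[A_j>0]\cdot\Aff$. There are finitely many such spaces, each of dimension at most $(m+1)(n+1)$. If $m<m_0(n)$, they are proper subspaces, so some function $f$ lies outside their union.
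\end{proof}

For completeness, we note that the same $f$ proves $m(n)\ge m_0(n)$. The uniform distance from $\lambda f$ to the union tends to infinity with $\lambda$, while every function \eqref{eq:energy} is within $m\ln2$ of the union. Hence, for large $\lambda$, the distribution proportional to $e^{\lambda f}$ is not in the closure of $\RBM_{n,m}$.

\subsection{The Size of the Smallest Universal RBM}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For large $n$ we have $C\log^3n\le n$, so Theorem~\ref{thm:main} applies to $m=m_0(n)+1$. It also applies to $m=m_0(n)$, unless
\begin{equation}\label{eq:exceptional}
2^n\equiv-c\pmod{n+1}\qquad\text{for some integer }0\le c<C\log^3n .
\end{equation}
If $n+1$ is a large prime, then $2^n\equiv-n$ by Fermat's little theorem, so \eqref{eq:exceptional} fails. It remains to show that \eqref{eq:exceptional} holds for only $o(x)$ values $n+1\le x$.

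Let $\mathcal P$ be the set of primes $p\in[\log^{12}x,\,x^{1/4}]$ modulo which $2$ has order at least $p^{1/3}$. At most $z^2$ primes divide $\prod_{j\le z}(2^j-1)$. Hence at most $z^{2/3}$ primes $p\le z$ violate the order condition, and the reciprocals of all such primes have a finite sum. By Mertens' theorem, $L=\sum_{p\in\mathcal P}1/p$ tends to infinity with $x$. The number of prime factors in $\mathcal P$ of a uniformly random integer up to $x$ has mean $L+o(1)$ and variance at most $L+o(1)$. By Chebyshev's inequality, all but $o(x)$ integers up to $x$ have such a factor.

Suppose that $n+1=pj$ with $p\in\mathcal P$. Then $2^n\equiv2^{j-1}\pmod p$. For fixed $p$ and $c$, the congruence \eqref{eq:exceptional} therefore confines $j$ to at most one residue class modulo the order of $2$. This leaves at most $xp^{-4/3}+1\le2xp^{-4/3}$ values of $j\le x/p$. Summing over $c$ and over $p\ge\log^{12}x$ gives $O(x/\log x)$ values in total.
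\end{proof}

\section{Conclusions and Open Problems}\label{sec:conc}

We have determined the size of the smallest universal RBM exactly for almost all $n$, and to within one hidden unit for all large $n$. The remaining large $n$ are those that satisfy \eqref{eq:exceptional}. The most interesting case is that in which $n+1$ is a power of two, so that $m_0(n)$ units leave no spare parameter. The balance condition is itself a linear relation among the generators of the tangent space. Hence no balanced spanning family of size $m_0(n)$ exists in this case, and a different argument is needed to decide whether $m(n)=m_0(n)$.

It would also be interesting to find the values of $m(n)$ for small $n$, and to learn how large the weights of a universal RBM of minimum size must be.

\begin{thebibliography}{MCPZ13}

\bibitem[CMS10]{CMS10}
M.~A. Cueto, J.~Morton, and B.~Sturmfels.
Geometry of the restricted Boltzmann machine.
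In \emph{Algebraic Methods in Statistics and Probability II}, Contemporary Mathematics 516. AMS, 2010.

\bibitem[FH91]{FH91}
Y.~Freund and D.~Haussler.
Unsupervised learning of distributions on binary vectors using two layer networks.
In \emph{Advances in Neural Information Processing Systems 4}, 1991.

\bibitem[HOT06]{HOT06}
G.~E. Hinton, S.~Osindero, and Y.-W. Teh.
A fast learning algorithm for deep belief nets.
\emph{Neural Computation}, 18(7):1527--1554, 2006.

\bibitem[LB08]{LB08}
N.~Le~Roux and Y.~Bengio.
Representational power of restricted Boltzmann machines and deep belief networks.
\emph{Neural Computation}, 20(6):1631--1649, 2008.

\bibitem[MA11]{MA11}
G.~Mont\'ufar and N.~Ay.
Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines.
\emph{Neural Computation}, 23(5):1306--1319, 2011.

\bibitem[MCPZ13]{MCPZ13}
J.~Martens, A.~Chattopadhyay, T.~Pitassi, and R.~Zemel.
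On the representational efficiency of restricted Boltzmann machines.
In \emph{Advances in Neural Information Processing Systems 26}, pages 2877--2885, 2013.

\bibitem[MM15]{MM15}
G.~Mont\'ufar and J.~Morton.
When does a mixture of products contain a product of mixtures?
\emph{SIAM Journal on Discrete Mathematics}, 29(1):321--347, 2015.

\bibitem[MM17]{MM17}
G.~Mont\'ufar and J.~Morton.
Dimension of marginals of Kronecker product models.
\emph{SIAM Journal on Applied Algebra and Geometry}, 1(1):126--151, 2017.

\bibitem[Mon18]{Mon18}
G.~Mont\'ufar.
Restricted Boltzmann machines: Introduction and review.
arXiv:1806.07066, 2018.

\bibitem[MR17]{MR17}
G.~Mont\'ufar and J.~Rauh.
Hierarchical models as marginals of hierarchical models.
\emph{International Journal of Approximate Reasoning}, 88:531--546, 2017. arXiv:1508.03606.

\bibitem[Smi26]{Smi26}
G.~Smirnov.
Deep belief networks are exact.
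arXiv:2609.05572, 2026.

\bibitem[Smo86]{Smo86}
P.~Smolensky.
Information processing in dynamical systems: Foundations of harmony theory.
In \emph{Parallel Distributed Processing}, volume~1. MIT Press, 1986.

\bibitem[You96]{You96}
L.~Younes.
Synchronous Boltzmann machines can be universal approximators.
\emph{Applied Mathematics Letters}, 9(3):109--113, 1996.

\end{thebibliography}

\end{document}
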